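\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\allowdisplaybreaks

\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill \IEEEQED\par}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\ii}{\mathrm{i}}

\title{\LARGE \bf Uncoordinated Constant Step-Sizes Can Accelerate and Stabilize Nash Equilibrium Seeking in Large Aggregative N-Cluster Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

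\begin{document}
\maketitle

\begin{abstract}
Convergence results for Nash equilibrium seeking with uncoordinated step-sizes usually treat the heterogeneity of the step-sizes as a disturbance. We show that it can be the cause of convergence. We study unconstrained $N$-cluster games coupled through linear aggregates in which every agent has a small weight. Each agent draws one constant step-size, independently and from a common law, and then runs plain gradient play. For strongly monotone games with condition number $\kappa$, quadratic local costs of equal curvature and possibly nonlinear coupling, a two-point law reaches relative error $\varepsilon$ in $\mathcal{O}(\kappa\log(\kappa/\varepsilon))$ iterations with high probability. This is the linear rate of the extragradient method, whereas step-sizes that are shared within each cluster need order $\kappa^2$ iterations per digit in the worst case. For general local costs we determine the best worst-case rate of constant step-sizes up to one logarithmic factor. Without monotonicity, a log-uniform law gives global linear convergence if the agents' own curvatures are bounded above and below and the Jacobian of the response map is bounded, with spectrum bounded away from $[1,\infty)$. For quadratic games with large clusters coupled through their averages, this spectral condition is also necessary. Both convergence results carry over to a gradient-free scheme based on finite differences and gradient tracking.
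\end{abstract}

\section{Introduction}
In an $N$-cluster game \cite{Ye2018}, the members of a cluster share an objective and the clusters compete. Many algorithms that seek a Nash equilibrium (NE) of such a game \cite{Ye2018,Meng2020,Tatarenko2021,PangHu} are built around gradient play: an agent estimates the derivative of its cluster's cost with respect to its own action, and moves against it. In a large network it is inconvenient to make all agents use the same step-size. This raises the question of what is lost when they do not.

The existing answers bound the loss. Pang and Hu \cite{PangHu}, whose work is our starting point, let each cluster choose a constant step-size in a gradient-free method. For strongly monotone games they prove linear convergence to a neighborhood of the NE when the step-sizes are small and nearly equal, and their simulations favor small heterogeneity. Their companion paper \cite{PangHu2} allows one step-size per agent, again with small heterogeneity. The guarantees in \cite{Koshal2016,Yu2017} also deteriorate as the step-sizes spread, and \cite{Chasnov2019} studies local convergence with non-uniform step-sizes.

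Gradient play with a common step-size is, however, a weak benchmark. In a strongly monotone game with condition number $\kappa$ it may need order $\kappa^2$ iterations per digit, and without monotonicity it may diverge for every step-size. The known remedies alter the update. The extragradient and optimistic methods \cite{Korpelevich1976,Popov1980} use a second gradient and need order $\kappa$ iterations per digit \cite{Tseng1995,Gidel2019}, which matches the lower bounds for first-order methods \cite{Ibrahim2020}. In two-player zero-sum games one can also alternate the updates \cite{Lee2024}, or follow a synchronized schedule that contains negative step-sizes \cite{Shugart2025}. This paper shows that in large aggregative games the update can be left as it is. It is enough that the agents' positive, constant step-sizes differ in a suitable way.

Two older ideas are related to ours. First, giving different players widely separated speeds, in a prescribed order, can stabilize an equilibrium \cite{Fisher1958,Leslie2003}. Our laws assign no order to the clusters, and they succeed in games where every assignment of speeds to clusters fails. Second, diversity has been seen to suppress oscillations in computational ecosystems, delayed oscillators and power grids \cite{Hogg1991,Atay2003,Molnar2021}. We are not aware of an earlier result in which independently drawn constant step-sizes improve the order of the rate of gradient play, or of a characterization of the games that they solve.

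\textit{Contributions:} Our results assume that each agent has a small weight in the coupling. 1) For strongly monotone games with aggregative coupling, we give a global, non-asymptotic rate for a two-point step-size law (Theorem~\ref{th:fast}). It is of order $\kappa$ iterations per digit when the local costs are quadratic with equal curvature, or when they are well conditioned and the coupling is monotone. A version for quadratic games needs no aggregative structure. 2) We prove a lower bound for every profile of constant step-sizes that matches this rate up to one logarithmic factor, and we show that the speed-up requires heterogeneity inside the clusters (Theorem~\ref{th:lower}). 3) For games with an aggregative response map and own curvatures bounded above and below, we replace monotonicity by a condition that excludes only real eigenvalues, and prove global linear convergence under a log-uniform law (Theorem~\ref{th:nonmono}). The rate is exponentially small in the inverse margin of this condition. 4) For quadratic games coupled through cluster averages, we show that the condition is necessary in the large-cluster limit, and that an exponential spread of the step-sizes is unavoidable in the worst case (Theorem~\ref{th:nec}).

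\textit{Notations:} The symbol $\|\cdot\|$ stands for the Euclidean norm and the spectral norm, and $\|\bz\|_D^2\triangleq\bz^\top D\bz$. The spectral radius is $\rho(\cdot)$, the semidefinite order is $\preceq$, and the imaginary unit is $\ii$. For a set $S$ of agents, $\mathbf{1}_S$ is its indicator vector and $\Pi_S\triangleq\mathrm{diag}(\mathbf{1}_S)$. The notation $\mathcal{O}(\cdot)$ hides absolute constants only.

\section{Problem Statement}

\subsection{Problem Formulation}
There are $n$ agents, partitioned into clusters $\mathcal{V}^1,\ldots,\mathcal{V}^N$ of sizes $n_1,\ldots,n_N$. Agent $j$ has an action $x_j\in\R$ and a cost $f_j:\R^n\to\R$. Cluster $i$ controls $\bx^i\triangleq(x_j)_{j\in\mathcal{V}^i}$ and has the cost $f^i\triangleq\frac1{n_i}\sum_{j\in\mathcal{V}^i}f_j$. Ordinary $n$-player games are the case $n_i=1$. An NE is a point at which no cluster can lower its cost by changing its own actions. The game mapping $\Phi:\R^n\to\R^n$ has the entries $\Phi_j\triangleq\partial f^i/\partial x_j$ for $j\in\mathcal{V}^i$.

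\begin{Assumption}\label{as:convex}
Each $f^i$ is continuously differentiable, and convex in $\bx^i$.
\end{Assumption}

This assumption is in force throughout, so the NE are the zeros of $\Phi$. Every matrix $A$ whose diagonal blocks $A_{ii}$ are symmetric and positive semidefinite defines such a game with $\Phi(\bx)=A\bx$, through $f^i=\frac12\bx^{i\top}A_{ii}\bx^i+\sum_{k\ne i}\bx^{i\top}A_{ik}\bx^k$.

Fix a matrix $U\in\R^{n\times r}$ with $r\geq1$ orthonormal columns and range $\mathcal{U}$. The entries of $U^\top\bx$ are the \emph{aggregates}. Put
\[
P\triangleq UU^\top,\qquad Q\triangleq I-P,\qquad \delta\triangleq\max_jP_{jj}.
\]
Thus $\delta$ is the largest weight of a single agent in the aggregates. By a large game we mean one with small $\delta$.

\begin{Definition}
A map $\Psi:\R^n\to\R^n$ is \emph{aggregative} if $\Psi(\bx)=\Psi(\mathbf{0})+UG(U^\top\bx)$ for some map $G:\R^r\to\R^r$.
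\end{Definition}

The basic example uses the cluster averages $\bar x^i\triangleq\frac1{n_i}\sum_{j\in\mathcal{V}^i}x_j$. Here the columns of $U$ are $\mathbf{1}_{\mathcal{V}^i}/\sqrt{n_i}$, so $r=N$ and $\delta=1/\min_in_i$. If
\[
f^i(\bx)=l^i(\bx^i)+\psi^i(\bar x^1,\ldots,\bar x^N)
\]
is the sum of a local cost and a coupling cost, then $\Phi=\nabla l+\Psi$, where $l=\sum_il^i$ and $\Psi$ is aggregative.

We consider two classes of games. The first is used for acceleration.

\begin{Assumption}\label{as:mono}
We have $\Phi=g+\Psi$, where $\Psi$ is aggregative and $L$-Lipschitz, $L>0$. There are a zero $\bx^*$ of $\Phi$ and constants $0<\chi\le h\le\beta$ such that, for all $\bx$ and with $\bz=\bx-\bx^*$,
\begin{equation}\label{eq:diss}
\langle\Phi(\bx),\bz\rangle\ \geq\ \max\big\{\chi\|\bz\|^2,\ h\|Q\bz\|^2,\ \beta^{-1}\|g(\bx)-g(\bx^*)\|^2\big\}.
\end{equation}
\end{Assumption}

\begin{Remark}\label{rem:cases}
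The first term in \eqref{eq:diss} is strong monotonicity at $\bx^*$, and it makes the NE unique. The second term is no restriction, since $h=\chi$ is allowed. If $g$ is the gradient of a $\chi$-strongly convex function and is $\beta$-Lipschitz, and $\Psi$ is monotone, then \eqref{eq:diss} holds with $h=\chi$ by cocoercivity of $g$. If we only know that $\Phi$ is $\chi$-strongly monotone and that $g$ is $L_g$-Lipschitz, it holds with $h=\chi$ and $\beta=\max\{\chi,L_g^2/\chi\}$.
\end{Remark}

The second class involves no monotonicity.

\begin{Assumption}\label{as:resp}
We have $\Phi(\bx)=H(\bx)(\bx-B(\bx))$, where $H(\bx)$ is diagonal with entries in $[h,\beta]$, $h>0$, and $B$ is aggregative and $L_B$-Lipschitz. For some $\sigma\in(0,1]$,
\begin{equation}\label{eq:homotopy}
\|\bx-\bx'-\theta(B(\bx)-B(\bx'))\|\geq\sigma\|\bx-\bx'\|\qquad\forall\bx,\bx'\in\R^n,\ \forall\theta\in[0,1].
\end{equation}
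\end{Assumption}

We call $B$ the \emph{response map}. For instance, let $\Phi_j(\bx)=\phi^i(x_j,\bar x^1,\ldots,\bar x^N)$ for $j\in\mathcal{V}^i$, where $\phi^i$ has slope in $[h,\beta]$ in its first argument. The factorization then holds with $B_j(\bx)$ the root of $\phi^i(\cdot,\bar x^1,\ldots,\bar x^N)$, that is, the best action against frozen averages. Lemma~\ref{lem:jac} below gives a pointwise test for \eqref{eq:homotopy}.

\subsection{Preliminaries}
A random set of agents is a representative sample of the population in the following sense.

\begin{Lemma}\label{lem:chernoff}
(see \cite[Thm.~1.1]{Tropp2012}) Let $S$ contain each agent independently with probability $q$. For $0<\epsilon<1$,
\[
\mathbb{P}\big[\|U^\top\Pi_SU-qI\|>\epsilon q\big]\leq2r\exp\big(-\epsilon^2q/(3\delta)\big).
\]
\end{Lemma}

This is the matrix Chernoff inequality, applied to a sum of independent positive semidefinite $r\times r$ matrices of norm at most $\delta$ whose expectations add up to $qI$.

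\begin{Lemma}\label{lem:onto}
A continuous map $F:\R^d\to\R^d$ with $\|F(\bs)-F(\bs')\|\geq c\|\bs-\bs'\|$ for some $c>0$ and all $\bs,\bs'$ is a bijection, and its inverse is $c^{-1}$-Lipschitz.
\end{Lemma}
\begin{Proof}
The map is injective. Its image is closed by the inequality and open by invariance of domain, so it is $\R^d$.
\end{Proof}

\begin{Lemma}\label{lem:jac}
Let $B$ be aggregative, $L_B$-Lipschitz and continuously differentiable. Suppose that, for every $\bx$, the eigenvalues of the Jacobian $\nabla B(\bx)$ are at distance at least $d>0$ from $[1,\infty)$. Then \eqref{eq:homotopy} holds with a constant $\sigma$ that depends only on $r$, $L_B$ and $d$.
\end{Lemma}
\begin{Proof}
Write $B(\bx)=B(\mathbf{0})+UG(U^\top\bx)$. The real $r\times r$ matrices $J$ with $\|J\|\le L_B$ and spectrum at distance at least $d$ from $[1,\infty)$ form a compact set, which contains every $\nabla G(\bs)$. For such $J$ and $\theta\in[0,1]$, the matrix $I-\theta J$ is invertible. By compactness, $\|(I-\theta J)^{-1}\|\leq1/\sigma$ for some $\sigma\in(0,1]$. Hadamard's theorem \cite[Thm.~5.3.10]{Ortega1970} states that a continuously differentiable map of $\R^r$ with uniformly bounded inverse Jacobian is a homeomorphism onto $\R^r$. Hence $\bs\mapsto\bs-\theta G(\bs)$ has a $\sigma^{-1}$-Lipschitz inverse. Up to a constant, $\bx\mapsto\bx-\theta B(\bx)$ is the orthogonal sum of this map on $\mathcal{U}$ and the identity on $\mathcal{U}^\perp$.
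\end{Proof}

\section{NE Seeking Algorithm with Random Constant Step-Sizes}

\subsection{Algorithm}
Before play begins, each agent $j$ draws a step-size $\alpha_j>0$ from a law $\nu$, independently of the others. It never changes or announces this number. With $D\triangleq\mathrm{diag}(\alpha_1,\ldots,\alpha_n)$, the actions evolve by
\begin{equation}\label{eq:play}
\bx_{t+1}=\bx_t-D\big(\Phi(\bx_t)+\be_t\big).
\end{equation}
Here $\be_t$ is the error in the agents' gradient estimates, and exact gradient play is the case $\be_t=\mathbf{0}$. The law $\nu$ depends on bounds for the constants of the game, as a common step-size would. We prove estimates of the form
\begin{equation}\label{eq:iss}
\|\bx_t-\bx^*\|\leq C\lambda^t\|\bx_0-\bx^*\|+C'\sum_{s=0}^{t-1}\lambda^{t-1-s}\|\be_s\|,\qquad\lambda=1-\frac1T,
\end{equation}
valid for all $t$, all $\bx_0$ and all error sequences. We call $T$ the \emph{time constant}. Exact gradient play then reaches relative error $\varepsilon$ in $\lceil T\ln(C/\varepsilon)\rceil$ iterations.

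When only cost values can be measured, the estimates can be produced by a variant of the tracking scheme of \cite{PangHu}. Let cluster $i$ communicate through a doubly stochastic matrix $\mathcal{A}^i$. For $k\in\mathcal{V}^i$, let $\hat{\mathbf{g}}_k(\bx)\in\R^{n_i}$ have the entries $(f_j(\bx+\mu\mathbf{1}_{\{k\}})-f_j(\bx))/\mu$, $j\in\mathcal{V}^i$. Agent $j$ stores the entry $\varphi_{jk,t}$ of a tracker $\varphi_{k,t}\in\R^{n_i}$. Starting from $\varphi_{k,0}=\hat{\mathbf{g}}_k(\bx_0)$, the agents run
\begin{subequations}\label{eq:free}
\begin{align}
x_{k,t+1}&=x_{k,t}-\alpha_k\varphi_{kk,t},\\
\varphi_{k,t+1}&=(\mathcal{A}^i)^R\big(\varphi_{k,t}+\hat{\mathbf{g}}_k(\bx_{t+1})-\hat{\mathbf{g}}_k(\bx_t)\big).
\end{align}
\end{subequations}
An iteration costs each agent $n_i+1$ evaluations and $R$ rounds of communication, compared with two evaluations and one round in \cite{PangHu}.

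\subsection{Main Results}
We begin with acceleration. Throughout, $\eta\in(0,1)$ is a failure probability.

\begin{Theorem}\label{th:fast}
Suppose Assumption~\ref{as:mono} holds, and let $p_0$ satisfy $12\delta\ln(2r/\eta)\leq p_0\leq1/4$. Put
\begin{equation}\label{eq:law}
p\triangleq\max\Big\{p_0,\ \min\Big\{\frac14,\frac{\sqrt{\beta h}}L\Big\}\Big\},\qquad a\triangleq\min\Big\{\frac p{200\beta},\ \frac h{7000\,pL^2}\Big\}.
\end{equation}
Let each agent choose $\alpha_j=a+a/p$ with probability $p$, and $\alpha_j=a$ otherwise. Then, with probability at least $1-\eta$, estimate \eqref{eq:iss} holds with $C=\sqrt{5/p}$, $C'=1/\chi$ and
\begin{equation}\label{eq:T}
T=\frac8{a\chi}=\mathcal{O}\bigg(\frac\beta\chi+\frac L\chi\sqrt{\frac\beta h}+p_0\frac{L^2}{\chi h}\bigg).
\end{equation}
One event serves all games with the given $U$ and the given constants.
\end{Theorem}

\begin{Corollary}\label{cor:kappa}
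Let $48\kappa\delta\ln(2r/\eta)\leq1$. In each of the following cases there is a two-point law for which, with probability at least $1-\eta$, estimate \eqref{eq:iss} holds with $C=\mathcal{O}(\sqrt\kappa)$, $C'=1/\chi$ and the stated $T$.
\begin{enumerate}
\item If $\Phi$ is $\chi$-strongly monotone and $\kappa\chi$-Lipschitz, and $\Phi(\bx)-h\bx$ is aggregative for some $h\in\R$, then $T=\mathcal{O}(\kappa)$.
\item If $\Phi=\nabla l+\Psi$, where $l$ is $\chi$-strongly convex with $\beta$-Lipschitz gradient, $\beta\le\kappa\chi$, and $\Psi$ is aggregative, monotone and $\kappa\chi$-Lipschitz, then $T=\mathcal{O}(\kappa\sqrt{\beta/\chi})$.
\end{enumerate}
\end{Corollary}

For coupling through cluster averages, the size condition asks for $48\kappa\ln(2N/\eta)$ agents per cluster. In quadratic games no aggregates need to be given. It suffices that each agent contributes little to the skew-symmetric part of the Jacobian.

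\begin{Corollary}\label{cor:quad}
Let $\Phi(\bx)=(A_s+A_a)\bx+\bc$, where $A_s$ is symmetric with $\chi I\preceq A_s\preceq\beta_0I$, $\chi>0$, and $A_a$ is skew-symmetric with $\|A_a\|=L>0$. Let every row of $A_a$ have norm at most $\ell$, and suppose that $\epsilon\triangleq(\ell^2L^{-2}\ln(2n/\eta))^{1/3}\leq1/48$. Then a two-point law depending only on $\chi,\beta_0,L,\epsilon$ gives \eqref{eq:iss}, with probability at least $1-\eta$, with
\[
T=\mathcal{O}\bigg(\frac{\beta_0}\chi+\frac L\chi\sqrt{\frac{\beta_0}\chi}+\epsilon\frac{L^2}{\chi^2}\bigg).
\]
In particular, $T=\mathcal{O}(\kappa^{3/2}+\epsilon\kappa^2)$ for $\kappa=\|A_s+A_a\|/\chi$.
\end{Corollary}

The next theorem applies to every profile of step-sizes, whether it is random or centrally designed.

\begin{Theorem}\label{th:lower}
Consider two clusters of $m\geq2$ agents each, with the cluster averages as aggregates, so that $\delta=1/m$. For any $0<\chi\le h\le\beta$ and $L>0$, there are three quadratic games $\Phi(\bx)=A_k\bx$ that satisfy Assumption~\ref{as:mono} and have the following property. Let $D$ be a positive diagonal matrix with largest entry $\alpha_{\max}$ and mean diagonal entry $\bar\alpha$. Suppose $T\ge1$ and $\rho(I-DA_k)\leq1-1/T$ for $k=1,2,3$. Then:
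\begin{enumerate}
\item $\displaystyle T\geq\max\bigg\{\frac\beta{2\chi},\ \frac L{4\chi}\sqrt{\frac\beta h},\ \delta\frac{L^2}{8\chi h},\ \frac{\bar\alpha}{\alpha_{\max}}\frac{L^2}{8\chi h}\bigg\}$.
\item If the agents of each cluster share a step-size, then $T\geq L^2/(2\chi^2)$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
The first three terms in 1) match \eqref{eq:T} with the smallest admissible $p_0$, apart from the factor $\ln(2r/\eta)$ in the last term of \eqref{eq:T}. For $h=\chi$, the fourth term says that a speed-up over $L^2/\chi^2$ by a given factor requires $\alpha_{\max}/\bar\alpha$ to be at least of the order of that factor. Part 2) covers the cluster-wise step-sizes of \cite{PangHu}, so our results do not conflict with the simulations reported there.
\end{Remark}

We now drop monotonicity.

\begin{Theorem}\label{th:nonmono}
Suppose Assumption~\ref{as:resp} holds. Then the game has a unique NE $\bx^*$. Let $K$ be a positive integer with
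\[
K\geq\frac{32\beta L_B}{h\sigma},\qquad 12K^2\delta\ln(2rK/\eta)\leq1.
\]
Let each agent choose $\alpha_j=4^{-k_j}/\beta$, with $k_j$ uniform on $\{1,\ldots,K\}$. Then, with probability at least $1-\eta$, estimate \eqref{eq:iss} holds with $C=K2^{K+1}$, $C'=C/\beta$ and $T=2\cdot4^K\beta/h$.
\end{Theorem}

For the converse, let $G\in\R^{N\times N}$ have diagonal entries at most $1$. Consider $N$ clusters of $m$ agents each, with
\begin{equation}\label{eq:lq}
\Phi_j(\bx)=x_j-\sum_{k=1}^NG_{ik}\bar x^k,\qquad j\in\mathcal{V}^i.
\end{equation}
That is, $\Phi(\bx)=A\bx$ with $A=I-UGU^\top$. We say that a law $\nu$ on $(0,\infty)$, not depending on $m$, \emph{stabilizes} $G$ if $\mathbb{P}[\rho(I-DA)<1]\to1$ as $m\to\infty$.

\begin{Theorem}\label{th:nec}
For the games \eqref{eq:lq}, the following statements hold.
\begin{enumerate}
\item Some law stabilizes $G$ if and only if $G$ has no eigenvalue in $[1,\infty)$.
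\item Let $\sigma\in(0,1]$, and let $\nu$ be supported on $[a,b]\subset(0,\infty)$. Suppose $\nu$ stabilizes every $4\times4$ matrix $G$ with zero diagonal and $\|G\|\leq4$ for which $B=UGU^\top$ satisfies \eqref{eq:homotopy}. Then $b/a\geq\frac13e^{1/(2\sigma)}$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
A common step-size fails in \eqref{eq:lq} as soon as $G$ has an eigenvalue with real part at least $1$. Independent draws therefore shrink the forbidden set of eigenvalues from a half-plane to a half-line, and no further. On the class in 2), Theorem~\ref{th:nonmono} uses a ratio $b/a=e^{\mathcal{O}(1/\sigma)}$, so the order of the exponent is optimal.
\end{Remark}

Finally, the rates are preserved when gradients are not available.

\begin{Corollary}\label{cor:free}
Let each $\nabla f_j$ be $L_0$-Lipschitz, and let $\|\mathcal{A}^i-\frac1{n_i}\mathbf{1}\mathbf{1}^\top\|\leq\varsigma<1$ for all $i$. Suppose that $D$ satisfies \eqref{eq:iss} and that $\varsigma^R\leq(4+24nL_0TC')^{-1}$. Then, for $0<\mu\le1$, the iterates of \eqref{eq:free} satisfy
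\[
\|\bx_t-\bx^*\|\leq C''\Big[\Big(1-\frac1{2T}\Big)^t+\mu\Big],
\]
where $C''$ does not depend on $t$ or $\mu$.
\end{Corollary}

\section{Convergence Analysis}
The obstacle to fast gradient play is the second-order term in the expansion of the squared distance to the NE. For Theorem~\ref{th:fast} we cancel it by a cross term, as in hypocoercivity arguments \cite{Villani2009}. The cross term records that an aggregate force pulls fast and slow agents apart, in directions where their local costs dissipate the motion. For Theorem~\ref{th:nonmono} we compare each speed class with the equilibrium that it would reach, together with the faster classes, if the slower ones stood still. These partial equilibria are a discrete form of the fixed-point homotopy \cite{Chow1978}.

\subsection{Auxiliary Analysis}
In this part Assumption~\ref{as:mono} holds, and $p,a$ are given by \eqref{eq:law}. Let $S$ be the set of agents with the larger step-size, and put $\Pi\triangleq\Pi_S$ and $b\triangleq a/p$. Then
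\begin{equation}\label{eq:params}
D=aI+b\Pi,\qquad aI\preceq D\preceq\tfrac54bI,\qquad b\leq\frac1{200\beta},\qquad paL^2\leq\frac h{7000}.
\end{equation}
We work on the event
\begin{equation}\label{eq:event}
\tfrac p2I\preceq U^\top\Pi U\preceq2pI.
\end{equation}

\begin{Lemma}\label{lem:sample}
Under \eqref{eq:event}, we have $\|\Pi P\|^2\leq2p$, $\|PD^{1/2}\|^2\leq3a$, and $\|\bu\|_D^2\leq6b\|Q\Pi\bu\|^2$ for all $\bu\in\mathcal{U}$.
\end{Lemma}
\begin{Proof}
First, $\|\Pi P\|^2=\|P\Pi P\|\leq2p$ and $\|PD^{1/2}\|^2=\|PDP\|\leq a+2pb=3a$. For $\bu\in\mathcal{U}$, the lower bound in \eqref{eq:event} gives
\[
\|\bu\|_D^2=pb\|\bu\|^2+b\|\Pi\bu\|^2\leq3b\|\Pi\bu\|^2.
\]
Moreover, $\|P\Pi\bu\|^2\leq\|P\Pi\|^2\|\Pi\bu\|^2\leq\frac12\|\Pi\bu\|^2$, so $\|\Pi\bu\|^2\leq2\|Q\Pi\bu\|^2$.
\end{Proof}

Define
\[
\bz_t\triangleq\bx_t-\bx^*,\quad\bu_t\triangleq\Psi(\bx_t)-\Psi(\bx^*),\quad\bq_t\triangleq g(\bx_t)-g(\bx^*)+\be_t,\quad\bv_t\triangleq\bu_t+\bq_t.
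\]
Then $\bz_{t+1}=\bz_t-D\bv_t$. Since $\Psi$ is aggregative and $L$-Lipschitz,
\begin{equation}\label{eq:u}
\bu_t\in\mathcal{U},\qquad\|\bu_t\|\leq L\|P\bz_t\|,\qquad\|\bu_{t+1}-\bu_t\|\leq L\|PD\bv_t\|.
\end{equation}
The energy, the cross term and the Lyapunov function are
\[
E_t\triangleq\|\bz_t\|_{D^{-1}}^2,\qquad c_t\triangleq\langle Q\bz_t,\Pi\bu_t\rangle,\qquad W_t\triangleq E_t+48c_t-\frac h2\|Q\bz_t\|^2.
\]

\begin{Lemma}\label{lem:cross}
Under \eqref{eq:event},
\[
48(c_{t+1}-c_t)\leq-\|\bv_t\|_D^2+34\|\bq_t\|_D^2+\frac h2\|Q\bz_{t+1}\|^2.
\]
\end{Lemma}
\begin{Proof}
We have
\[
c_{t+1}-c_t=-\langle QD\bv_t,\Pi\bu_t\rangle+\langle Q\bz_{t+1},\Pi(\bu_{t+1}-\bu_t)\rangle.
\]
Since $Q\bu_t=\mathbf{0}$, we have $QD\bu_t=bQ\Pi\bu_t$. The first term therefore equals
\begin{align*}
-b\|Q\Pi\bu_t\|^2-\langle D\bq_t,Q\Pi\bu_t\rangle&\leq-\frac b2\|Q\Pi\bu_t\|^2+\frac1{2b}\|D\bq_t\|^2\\
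&\leq-\frac1{12}\|\bu_t\|_D^2+\frac58\|\bq_t\|_D^2\\
&\leq-\frac1{24}\|\bv_t\|_D^2+\frac{17}{24}\|\bq_t\|_D^2.
\end{align*}
Here we used Lemma~\ref{lem:sample}, then $\|\bu_t\|_D^2\geq\frac12\|\bv_t\|_D^2-\|\bq_t\|_D^2$. By \eqref{eq:u} and Lemma~\ref{lem:sample},
\[
\|\Pi(\bu_{t+1}-\bu_t)\|\leq\sqrt{2p}\,L\|PD\bv_t\|\leq L\sqrt{6pa}\,\|\bv_t\|_D.
\]
So the second term is at most $\frac1{48}\|\bv_t\|_D^2+72paL^2\|Q\bz_{t+1}\|^2$. Add the two bounds, multiply by $48$, and use $3456paL^2\leq h/2$.
\end{Proof}

\begin{Lemma}\label{lem:equiv}
Under \eqref{eq:event}, $\frac12E_t\leq W_t\leq2E_t$.
\end{Lemma}
\begin{Proof}
By \eqref{eq:params} and Lemma~\ref{lem:sample}, $\|Q\bz_t\|^2\leq\frac54bE_t$ and $\|P\bz_t\|^2\leq3aE_t$. Since $hb\leq1/200$, we get $\frac h2\|Q\bz_t\|^2\leq E_t/320$. Also
\[
48|c_t|\leq48\sqrt{2p}\,L\|Q\bz_t\|\|P\bz_t\|\leq48\sqrt{7.5\,paL^2b}\;E_t\leq48\sqrt{\frac{7.5}{7000\cdot200}}\;E_t\leq\frac{E_t}8.
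\]
These two bounds give the claim.
\end{Proof}

\subsection{Proof of Theorem~\ref{th:fast}}
Lemma~\ref{lem:chernoff} with $\epsilon=1/2$ and $q=p\geq p_0$ shows that \eqref{eq:event} has probability at least $1-\eta$. This event involves only $U$ and the draws. Assume that it holds.

Put $d_t\triangleq\langle\Phi(\bx_t),\bz_t\rangle$. Since $\bv_t=\Phi(\bx_t)+\be_t$,
\[
E_{t+1}-E_t=-2\langle\bz_t,\bv_t\rangle+\|\bv_t\|_D^2\leq-2d_t+\frac\chi2\|\bz_t\|^2+\frac2\chi\|\be_t\|^2+\|\bv_t\|_D^2.
\]
When we add Lemma~\ref{lem:cross}, the term $\|\bv_t\|_D^2$ cancels, and we obtain
\[
W_{t+1}-W_t\leq-2d_t+\frac\chi2\|\bz_t\|^2+\frac2\chi\|\be_t\|^2+34\|\bq_t\|_D^2+\frac h2\|Q\bz_t\|^2.
\]
By \eqref{eq:diss} and \eqref{eq:params}, we have $\frac h2\|Q\bz_t\|^2\leq d_t/2$ and
\[
34\|\bq_t\|_D^2\leq85b\big(\|g(\bx_t)-g(\bx^*)\|^2+\|\be_t\|^2\big)\leq\frac{d_t}2+\frac1{2\chi}\|\be_t\|^2.
\]
Now $d_t\geq\chi\|\bz_t\|^2$, and $\|\bz_t\|^2\geq aE_t\geq aW_t/2$ by Lemma~\ref{lem:equiv}. Hence
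\[
W_{t+1}\leq W_t-\frac\chi2\|\bz_t\|^2+\frac3\chi\|\be_t\|^2\leq\Big(1-\frac{a\chi}4\Big)W_t+\frac3\chi\|\be_t\|^2.
\]
Let $\lambda=1-a\chi/8$, so that $1-a\chi/4\leq\lambda^2$. Iterating, and using $\|\bz_t\|^2\leq\frac52bW_t$ and $W_0\leq2\|\bz_0\|^2/a$, gives
\[
\|\bz_t\|^2\leq\frac5p\lambda^{2t}\|\bz_0\|^2+\frac{15b}{2\chi}\sum_{s=0}^{t-1}\lambda^{2(t-1-s)}\|\be_s\|^2.
\]
As $15b/2\leq1/\chi$, taking square roots proves \eqref{eq:iss}. Finally, $1/a\leq200\beta/p+7000pL^2/h$, and the choice of $p$ gives
\[
\frac\beta p\leq4\beta+L\sqrt{\frac\beta h},\qquad\frac{pL^2}h\leq\frac{p_0L^2}h+L\sqrt{\frac\beta h}.
\]
This proves \eqref{eq:T}. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:lower}}
Let $\bu^i\triangleq\mathbf{1}_{\mathcal{V}^i}/\sqrt m$ and $J\triangleq\bu^1\bu^{2\top}-\bu^2\bu^{1\top}$. Define
\[
A_1\triangleq\beta I,\qquad A_2\triangleq hQ+\chi P,\qquad A_3\triangleq A_2+LJ.
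\]
The diagonal blocks are symmetric and positive definite. Assumption~\ref{as:mono} holds with $\Psi=0$ in the first two games and $\Psi(\bx)=LJ\bx$ in the third. Let $\bar\alpha_i$ be the mean step-size in cluster $i$, and put $\underline\alpha\triangleq\min\{\bar\alpha_1,\bar\alpha_2\}$.

The first game gives $\alpha_{\max}<2/\beta$.

In the second game, the smallest eigenvalue of $DA_2$ is the minimum of $\bx^\top A_2\bx/\bx^\top D^{-1}\bx$. At $\bx=\bu^i$ this quotient is $\chi$ times the harmonic mean of the step-sizes of cluster $i$, which is at most $\chi\bar\alpha_i$. Therefore
\begin{equation}\label{eq:slow}
T\geq\frac1{\chi\underline\alpha}.
\end{equation}

In the third game, $I-DA_3$ is similar to
\[
\big(I-LD^{1/2}JD^{1/2}\big)-D^{1/2}A_2D^{1/2}.
\]
The matrix in parentheses is normal, with eigenvalues $1$ and $1\pm\ii\omega$, where $\omega\triangleq L\sqrt{\bar\alpha_1\bar\alpha_2}$. The other matrix has norm at most $\epsilon\triangleq h\alpha_{\max}<2$. By the Bauer--Fike theorem \cite[Sec.~6.3]{Horn1990}, a perturbation of norm at most $\epsilon$ keeps the spectrum of a normal matrix inside the closed discs of radius $\epsilon$ about its eigenvalues.

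If $\omega>2\epsilon$, the three discs are disjoint. By continuity of the spectrum, the disc about $1+\ii\omega$ then contains an eigenvalue of $I-DA_3$. This forces $\sqrt{1+\omega^2}-\epsilon<1$, so $\omega^2<2\epsilon+\epsilon^2\leq4\epsilon$. If $\omega\leq2\epsilon$, then $\omega^2\leq4\epsilon^2\le8\epsilon$. In both cases
\[
L^2\bar\alpha_1\bar\alpha_2\leq8h\alpha_{\max}.
\]
Combine this with $\alpha_{\max}<2/\beta$ and $\max_i\bar\alpha_i\geq\max\{\alpha_{\max}/m,\bar\alpha\}$ to get
\[
\underline\alpha\leq\min\bigg\{\frac2\beta,\ \frac4L\sqrt{\frac h\beta},\ \frac{8hm}{L^2},\ \frac{8h\alpha_{\max}}{L^2\bar\alpha}\bigg\}.
\]
Part 1) now follows from \eqref{eq:slow}.

If step-sizes are shared within clusters, then $\mathcal{U}$ is invariant under $I-DA_3$. The restriction to $\mathcal{U}$ has determinant
\[
1-\chi(\bar\alpha_1+\bar\alpha_2)+\bar\alpha_1\bar\alpha_2(\chi^2+L^2),
\]
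which must be less than $1$. Hence $\underline\alpha<2\chi/L^2$, and \eqref{eq:slow} gives part 2). \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:nonmono}}
By \eqref{eq:homotopy} with $\theta=1$ and Lemma~\ref{lem:onto}, $B$ has exactly one fixed point $\bx^*$, and this is the unique NE. With $\bz=\bx-\bx^*$, write $B(\bx)-\bx^*=UG(U^\top\bz)$. Then $G(\mathbf{0})=\mathbf{0}$, and $G$ is $L_B$-Lipschitz and satisfies \eqref{eq:homotopy} on $\R^r$.

\textit{Step 1: sampling.} Class $k$ consists of the agents with $k_j=k$. Let $U_k$ and $\bz_k$ collect the rows of $U$ and $\bz$ that belong to class $k$. In this proof subscripts denote classes, and a superscript $+$ denotes the next iterate. Put $\Theta_k\triangleq\sum_{l\leq k}U_l^\top U_l$ and $\Theta_0\triangleq0$. Apply Lemma~\ref{lem:chernoff} with $q=k/K$ and $\epsilon=1/(2k)$, for which $\epsilon^2q\geq1/(4K^2)$. By a union bound, with probability at least $1-\eta$,
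\begin{equation}\label{eq:event2}
\Big\|\Theta_k-\frac kKI\Big\|\leq\frac1{2K},\qquad k=0,\ldots,K.
\end{equation}
Assume \eqref{eq:event2}. Then $\|U_k\|\leq\tau\triangleq\sqrt{2/K}$. Put
\[
\Lambda\triangleq\frac{2L_B}\sigma,\qquad\varrho\triangleq\frac h\beta,\qquad\gamma\triangleq\Lambda\tau^2=\frac{4L_B}{\sigma K}\leq\frac\varrho8.
\]

\textit{Step 2: partial equilibria.} By \eqref{eq:homotopy} and \eqref{eq:event2}, the map $F_k(\bs)\triangleq\bs-\Theta_kG(\bs)$ satisfies Lemma~\ref{lem:onto} with $c=\sigma-L_B/(2K)\geq\sigma/2$. So $Y_k\triangleq G\circ F_k^{-1}$ is $\Lambda$-Lipschitz, and $Y_k(\mathbf{0})=\mathbf{0}$. Define
\[
\bc_k\triangleq\sum_{l>k}U_l^\top\bz_l,\qquad\by_k\triangleq Y_k(\bc_k),\qquad\bw_k\triangleq\bz_k-U_k\by_k,\qquad V\triangleq\max_{1\le k\le K}2^{-k}\|\bw_k\|,
\]
where $\bc_k$ and $\by_k$ are also defined for $k=0$. Note that $\by_0=G(U^\top\bz)$ and $\by_K=\mathbf{0}$.

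For $k\geq1$, the point $\bs=F_k^{-1}(\bc_k)$ satisfies $G(\bs)=\by_k$ and
\[
F_{k-1}(\bs)=\bc_k+U_k^\top U_k\by_k=\bc_{k-1}-U_k^\top\bw_k.
\]
Thus $\by_k=Y_{k-1}(\bc_{k-1}-U_k^\top\bw_k)$, and therefore
\begin{equation}\label{eq:ystep}
\|\by_k-\by_{k-1}\|\leq\Lambda\tau\|\bw_k\|.
\end{equation}
From $\by_K=\mathbf{0}$ and \eqref{eq:ystep} we get $\|\bz_k\|\leq\|\bw_k\|+\gamma\sum_{l>k}\|\bw_l\|\leq2^{K+1}V$. From $\|\by_k\|\leq\Lambda\|\bc_k\|$ we get $\|\bw_k\|\leq\|\bz_k\|+\gamma\sum_{l>k}\|\bz_l\|\leq\sqrt K\|\bz\|$. Hence
\begin{equation}\label{eq:Vequiv}
V\leq\sqrt K\|\bz\|,\qquad\|\bz\|\leq\sqrt K\,2^{K+1}V.
\end{equation}

\textit{Step 3: contraction.} Let $\bv\triangleq\bx-B(\bx)$. Its blocks are $\bv_k=\bz_k-U_k\by_0=\bw_k+U_k(\by_k-\by_0)$. By \eqref{eq:ystep},
\begin{equation}\label{eq:v}
\|\bv_k-\bw_k\|\leq\gamma\sum_{l\leq k}\|\bw_l\|\leq2\gamma2^kV,\qquad\|\bv_k\|\leq(1+2\gamma)2^kV.
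\end{equation}
The update \eqref{eq:play} reads $\bz_k^+=\bz_k-4^{-k}(M_k\bv_k+\be_k/\beta)$, where $M_k$ is the $k$-th block of $H(\bx)/\beta$. It is diagonal with entries in $[\varrho,1]$. Consequently,
\begin{equation}\label{eq:wplus}
\bw_k^+=(I-4^{-k}M_k)\bw_k-4^{-k}M_k(\bv_k-\bw_k)-4^{-k}\be_k/\beta-U_k(\by_k^+-\by_k).
\end{equation}
The vector $\by_k$ depends only on the slower classes $l>k$. So \eqref{eq:v} gives
\begin{align*}
\|U_k(\by_k^+-\by_k)\|&\leq\gamma\sum_{l>k}\|\bz_l^+-\bz_l\|\leq\gamma\sum_{l>k}4^{-l}\Big((1+2\gamma)2^lV+\frac{\|\be\|}\beta\Big)\\
&\leq\gamma4^{-k}\Big((1+2\gamma)2^kV+\frac{\|\be\|}\beta\Big).
\end{align*}
Insert this bound and \eqref{eq:v} into \eqref{eq:wplus}, and use $\|I-4^{-k}M_k\|\leq1-4^{-k}\varrho$. The result is
\[
2^{-k}\|\bw_k^+\|\leq\big[1-4^{-k}(\varrho-3\gamma-2\gamma^2)\big]V+\frac{\|\be\|}\beta.
\]
Since $\gamma\leq\varrho/8$ and $\varrho\le1$, we have $3\gamma+2\gamma^2\leq\varrho/2$. Therefore
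\[
V^+\leq\Big(1-\frac\varrho24^{-K}\Big)V+\frac{\|\be\|}\beta.
\]
Iterating and applying \eqref{eq:Vequiv} proves the theorem. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:nec}}
For $s\in\Omega\triangleq\mathbb{C}\setminus(-\infty,0]$, define
\[
w(s)\triangleq\int\frac\alpha{\alpha+s}\,\nu(d\alpha).
\]

\begin{Lemma}\label{lem:unstable}
Let $s_0\neq0$ and $\mathrm{Re}\,s_0\geq0$. If $\det(I-w(s_0)G)=0$, then $\mathbb{P}[\rho(I-DA)>1]\to1$ as $m\to\infty$.
\end{Lemma}
\begin{Proof}
Take the step-sizes of each cluster from an infinite independent sequence. Let $W_m(s)$ be the diagonal matrix with entries $\frac1m\sum_{j\in\mathcal{V}^i}\alpha_j/(\alpha_j+s)$, $i=1,\ldots,N$. The functions $\alpha/(\alpha+s)$ are analytic and locally bounded on $\Omega$, uniformly in $\alpha>0$. By the strong law of large numbers on a countable dense set and Vitali's theorem, almost surely $W_m\to wI$ locally uniformly on $\Omega$.

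The function $\det(I-w(s)G)$ vanishes at $s_0$. It is not identically zero, since it tends to $1$ as $s\to+\infty$. Also $|1+s_0|>1$. By Hurwitz's theorem, almost surely and for all large $m$, there are $s\in\Omega$ with $|1+s|>1$ and $\bv\neq\mathbf{0}$ with $\bv=W_m(s)G\bv$. Put
\[
x_j\triangleq\frac{\alpha_j}{\alpha_j+s}[G\bv]_i,\qquad j\in\mathcal{V}^i.
\]
The vector of cluster averages of $\bx$ is $\bv$, so $\bx\ne\mathbf{0}$. Moreover, $\alpha_j(x_j-[G\bv]_i)=-sx_j$. Hence $(I-DA)\bx=(1+s)\bx$.
\end{Proof}

For part 1), suppose first that $G$ has no eigenvalue in $[1,\infty)$. By Lemma~\ref{lem:jac}, Assumption~\ref{as:resp} holds with $h=\beta=1$ and with $L_B,\sigma$ independent of $m$. Fix $K\geq32L_B/\sigma$. Theorem~\ref{th:nonmono} applies for large $m$ with $\eta=2NKe^{-m/(12K^2)}$, which tends to zero. So its law stabilizes $G$.

Now let $\zeta\geq1$ be an eigenvalue of $G$. If $\zeta=1$, then $A$ is singular and $\rho(I-DA)\geq1$. If $\zeta>1$, note that $w$ decreases continuously from $1$ to $0$ on $(0,\infty)$. Hence $w(s_0)=1/\zeta$ for some $s_0>0$, and Lemma~\ref{lem:unstable} applies.

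For part 2), associate with $\zeta\in\mathbb{C}$ the matrix
\begin{equation}\label{eq:Gzeta}
G_\zeta\triangleq\begin{bmatrix}0&Z\\Z&0\end{bmatrix},\qquad Z\triangleq\begin{bmatrix}\mathrm{Re}\,\zeta&-\mathrm{Im}\,\zeta\\\mathrm{Im}\,\zeta&\mathrm{Re}\,\zeta\end{bmatrix}.
\end{equation}
It is normal, has zero diagonal, and has the eigenvalues $\pm\zeta,\pm\bar\zeta$. For $\omega>0$ write $w(\ii\omega)=X(\omega)-\ii Y(\omega)$, where
\[
X(\omega)=\int\frac{\alpha^2}{\alpha^2+\omega^2}\,\nu(d\alpha),\qquad Y(\omega)=\int\frac{\alpha\omega}{\alpha^2+\omega^2}\,\nu(d\alpha).
\]
The function $X$ decreases strictly from $1$ to $0$. Define $\omega_1<\omega_2$ by $X(\omega_1)=3/4$ and $X(\omega_2)=1/4$. Since $\nu$ is supported on $[a,b]$, we have $\omega_1\geq a/\sqrt3$ and $\omega_2\leq\sqrt3\,b$.

Suppose that $Y(\omega)\geq\sigma$ for some $\omega\in[\omega_1,\omega_2]$, and put $\zeta\triangleq1/w(\ii\omega)$. Since $1/4\leq|w(\ii\omega)|\leq1$ and $\mathrm{Re}\,\zeta>0$, we have $|\zeta|\leq4$ and, for $\theta\in[0,1]$,
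\[
|1-\theta\zeta|\geq|w(\ii\omega)-\theta|\geq\sigma,\qquad|1+\theta\zeta|\geq1.
\]
So $G_\zeta$ belongs to the class in 2). By Lemma~\ref{lem:unstable}, $\nu$ does not stabilize it, which is a contradiction. Hence $Y<\sigma$ on $[\omega_1,\omega_2]$. On this interval,
\[
-\omega X'(\omega)=2\int\Big(\frac{\alpha\omega}{\alpha^2+\omega^2}\Big)^2\nu(d\alpha)\leq Y(\omega)<\sigma.
\]
Integration gives $\frac12\leq\sigma\ln(\omega_2/\omega_1)\leq\sigma\ln(3b/a)$, as claimed. \hfill\IEEEQED

\subsection{Proofs of the Corollaries}
\textit{Corollary~\ref{cor:kappa}:} In both cases we apply Theorem~\ref{th:fast} with $L=\kappa\chi$ and $p_0=1/(4\kappa)$. Case 2) then follows from Remark~\ref{rem:cases}. In case 1), $\delta<1$ gives $\mathcal{U}^\perp\neq\{\mathbf{0}\}$, and increments along $\mathcal{U}^\perp$ show that $\chi\leq h\leq\kappa\chi$. Put $g(\bx)\triangleq hQ\bx$ and $\Psi\triangleq\Phi-g$. Then $\Psi(\bx)=\Phi(P\bx)$ is aggregative and $\kappa\chi$-Lipschitz, and
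\[
\langle\Phi(\bx),\bz\rangle=h\|Q\bz\|^2+\langle\Phi(P\bx)-\Phi(P\bx^*),P\bz\rangle\geq h\|Q\bz\|^2+\chi\|P\bz\|^2.
\]
So Assumption~\ref{as:mono} holds with $\beta=h$, and \eqref{eq:T} is $\mathcal{O}(\kappa)$. \hfill\IEEEQED

\textit{Corollary~\ref{cor:quad}:} Let $P$ be the spectral projection of $A_a^\top A_a=-A_a^2$ for the eigenvalues above $\epsilon^2L^2$. It is nonzero and commutes with $A_a$. Since $P\preceq A_a^\top A_a/(\epsilon L)^2$, we have
\[
\delta\leq\frac{\ell^2}{\epsilon^2L^2}=\frac\epsilon{\ln(2n/\eta)}.
\]
Hence $p_0=12\epsilon$ is admissible. The map $\Psi(\bx)\triangleq A_aP\bx$ is aggregative and $L$-Lipschitz. For $g\triangleq\Phi-\Psi$,
\[
\|g(\bx)-g(\bx^*)\|^2\leq2\|A_s\bz\|^2+2\epsilon^2L^2\|\bz\|^2\leq\Big(2\beta_0+\frac{2\epsilon^2L^2}\chi\Big)\bz^\top A_s\bz.
\]
As $\langle\Phi(\bx),\bz\rangle=\bz^\top A_s\bz$, Assumption~\ref{as:mono} holds with $h=\chi$ and $\beta=2\beta_0+2\epsilon^2L^2/\chi$. Substitute these values into \eqref{eq:T}. \hfill\IEEEQED

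\textit{Corollary~\ref{cor:free}:} Each finite difference is $L_0$-Lipschitz in $\bx$, and is within $L_0\mu$ of the corresponding partial derivative. Double stochasticity shows by induction that the mean $\bar\varphi_{k,t}$ of the entries of $\varphi_{k,t}$ equals that of $\hat{\mathbf{g}}_k(\bx_t)$. Let $\Delta_t^2\triangleq\sum_k\|\varphi_{k,t}-\bar\varphi_{k,t}\mathbf{1}\|^2$. Then \eqref{eq:free} is an instance of \eqref{eq:play} with
\[
\|\be_t\|\leq\Delta_t+\sqrt nL_0\mu,\qquad\Delta_{t+1}\leq\varsigma^R\big(\Delta_t+nL_0\|\bx_{t+1}-\bx_t\|\big).
\]
Put $\bar\lambda\triangleq1-1/(2T)$ and $\pi_t\triangleq\bar\lambda^t+\mu$. For $s\le t$ we have $\pi_s\le\bar\lambda^{s-t}\pi_t$. Hence $\pi_t\leq2\pi_{t+1}$ and $\sum_{s<t}\lambda^{t-1-s}\pi_s\leq2T\pi_t$. Fix a horizon, and let $M_x$ and $M_\Delta$ be the maxima of $\|\bx_s-\bx^*\|/\pi_s$ and $\Delta_s/\pi_s$ up to it. The bounds above and \eqref{eq:iss} give
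\[
M_x\leq C\|\bx_0-\bx^*\|+2TC'(M_\Delta+\sqrt nL_0),\qquad M_\Delta\leq\Delta_0+\varsigma^R(2M_\Delta+3nL_0M_x).
\]
Since $\varsigma^R\leq1/4$, the second inequality gives $M_\Delta\leq2\Delta_0+6\varsigma^RnL_0M_x$. Since $12\varsigma^RnL_0TC'\leq1/2$, the first then gives
\[
M_x\leq2C\|\bx_0-\bx^*\|+4TC'(2\Delta_0+\sqrt nL_0).
\]
This bound does not depend on the horizon, and $\Delta_0$ is bounded for $0<\mu\leq1$. \hfill\IEEEQED

\section{Numerical Examples}
The constants in our theorems have not been optimized. The two examples below use fixed proportions of fast agents, so they can be computed by hand. They show that both mechanisms are already present in small clusters.

First, let $\Phi_j(\bx)=x_j+\psi^i(\bar\bx)$ for $j\in\mathcal{V}^i$, where $\bar\bx$ is the vector of cluster averages, and put $F(\bar\bx)\triangleq\bar\bx+\psi(\bar\bx)$. In each cluster, let a fraction $p$ of the agents use the step-size $b$, and let the rest use $a$. Let $\bar\alpha=pb+(1-p)a$, and let $\mathbf{d}_t$ list the differences between the mean actions of the two groups. Exact gradient play gives
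\begin{align*}
\bar\bx_{t+1}&=\bar\bx_t-\bar\alpha F(\bar\bx_t)-p(1-p)(b-a)\mathbf{d}_t,\\
\mathbf{d}_{t+1}&=\big(1-(1-p)b-pa\big)\mathbf{d}_t-(b-a)F(\bar\bx_t).
\end{align*}
If $(1-p)b+pa=1$, then for $t\geq1$
\[
\bar\bx_{t+1}=\bar\bx_t-\bar\alpha F(\bar\bx_t)+\mathrm{Var}(\alpha)F(\bar\bx_{t-1}),\qquad\mathrm{Var}(\alpha)=p(1-p)(b-a)^2.
\]
For an integer $k\geq2$, take clusters of $k^2+1$ agents, of whom $k+1$ use $b=k/(k-1)$ and the others use $a=1/(k+1)$. The recursion becomes
\[
\bar\bx_{t+1}=\bar\bx_t-\frac k{k^2-1}\big(2F(\bar\bx_t)-F(\bar\bx_{t-1})\big).
\]
This is exactly the optimistic gradient method. No agent remembers a past gradient, and the variance of the step-sizes supplies the optimistic term.

Second, take the game \eqref{eq:lq} with four clusters and $G=G_{2+\ii}$ from \eqref{eq:Gzeta}. It is not monotone, since $I-G$ has the eigenvalues $-1\pm\ii$. Every principal $3\times3$ minor of $I-G$ equals $1-\mathrm{Re}\,(2+\ii)^2=-2$. So, for any positive diagonal $4\times4$ matrix $D_0$, the polynomial $\det(sI+D_0(I-G))$ has a negative coefficient, and $D_0(I-G)$ has an eigenvalue with negative real part. Gradient play is therefore unstable for every choice of one step-size per cluster, however small or widely separated these are.

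Now let each cluster have five agents, two with step-size $0.5$ and three with step-size $0.01$. Differences within these groups contract by the factors $0.5$ and $0.99$. The other eight eigenvalues of $I-DA$ are $1+s$, where
\[
s^2+(0.51-0.206\zeta)s+0.005(1-\zeta)=0,\qquad\zeta\in\{\pm(2+\ii),\pm(2-\ii)\}.
\]
Their moduli are approximately $0.989$, $0.983$, $0.929$ and $0.225$, each occurring twice. Gradient play thus converges from every initial point, with spectral radius $0.99$.

\section{Conclusions}
In large aggregative $N$-cluster games, suitably dispersed constant step-sizes can outperform every choice of step-sizes shared within clusters. Under strong monotonicity and well-conditioned local costs, as in Corollary~\ref{cor:kappa}, a two-point law gives plain gradient play the linear rate of the extragradient method. Without monotonicity, a log-uniform law gives global convergence under a spectral condition on the response map, and this condition is exact for quadratic games with large clusters coupled through their averages. Our analysis assumes unconstrained scalar actions and a law that is tuned to known bounds. Constrained actions, and the effect of heterogeneity on the sample complexity of the two-point Gaussian oracle used in \cite{PangHu}, are not covered here.

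\end{document}
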